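\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{array}
\usepackage[margin=1in]{geometry}
\newtheorem{defs}{Definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Competitive Algorithms for Scheduling Unrelated Crowd Workers under Arbitrary Stationary Contact Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a requester that hands tasks to unrelated crowd workers, and collects the results, only at random contacts. The objective is the expected total weighted completion time. Existing approximation algorithms replace the contact delays by their means. We keep the contacts random and assume that their joint law is stationary in time. Tasks may arrive online, are fixed independently of the contacts, and are not replicated.

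Our main result allows arbitrary inter-contact distributions and arbitrary dependence over time and between crowd workers. Suppose that at each contact the requester can evaluate the conditional expected return time of work given to the crowd worker it is meeting. Then a randomized algorithm with speed $1+\epsilon$ is $O(\frac1\epsilon\log\frac2\epsilon)$-competitive against the optimal adaptive policy, for $0<\epsilon\le1$. When the population of crowd workers may be unbounded, this trade-off is optimal up to a constant factor among algorithms with the same information.

We also obtain constant ratios without extra speed. For independent stationary renewal contacts with arbitrary known distributions of finite mean, a deterministic algorithm is 72-competitive against the optimal adaptive policy. In contrast, giving each of $m$ crowd workers a single batch, as the existing algorithms do, can lose a factor of $\Omega(\sqrt m)$. If a crowd worker can report its last contact before a given deadline, a deterministic algorithm is $(8+\epsilon)$-competitive against an omniscient scheduler for every stationary contact process.
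\end{abstract}

\section{Introduction}\label{sec:introduction}
In a Mobile Social Network (MSN), a user with many sensing or computing tasks can pass them to the people it happens to meet~\cite{Xiao2015,Zhang2025}. This user is the \emph{requester}, and the others are \emph{crowd workers}. Every task needs one contact to leave the requester and a later contact to come back. Its service time $p_{ij}$ may depend arbitrarily on the crowd worker $i$ and the task $j$. The requester wants to minimize the total weighted completion time.

The existing approximation algorithms replace both waiting times by the mean inter-contact time $\phi_i$ of the crowd worker. This Expected Meeting Time (EMT) model is deterministic, and Chen~\cite{Chen2026} gave a 1.45-approximation for it. Measured contacts, however, are bursty, and their inter-contact times follow a power law over a wide range~\cite{Chaintreau2007,Karagiannis2010}. People also keep daily routines and move in groups. Chen leaves open the extension to stochastic or time-varying contacts, dynamic task arrivals and worker churn.

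With random contacts, the requester must decide how much work to risk at each meeting. A long queue may be stranded on a crowd worker who then stays away, while a short queue may waste an opportunity that does not return soon. The best choice depends on the joint future of all crowd workers. This paper shows that, if the contact process is stationary, it suffices to look only at the crowd worker being met. We give algorithms of this kind whose competitive ratios do not depend on the numbers of tasks and crowd workers, the service times, the weights or the contact rates.

\subsection{Related Work}
Xiao \textit{et al.}~\cite{Xiao2015} studied greedy task assignment in MSNs. For weighted tasks and identical crowd workers, Zhang \textit{et al.}~\cite{Zhang2025} proposed the Largest-Ratio-First (LRF) algorithm and the online algorithm CosMOS, which fixes the tasks of each crowd worker at its first contact. Chen corrected their analysis~\cite{Chen2025} and extended the EMT model to unrelated crowd workers~\cite{Chen2026}, using the rounding of Im and Li~\cite{Im2023}. The online bounds in these papers depend on the contact delays and the service times.

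Two other lines of research treat related kinds of uncertainty:
\begin{itemize}
\item \textbf{Stochastic scheduling:} Skutella \textit{et al.}~\cite{Skutella2016} and Gupta \textit{et al.}~\cite{Gupta2020} approximate the optimal policy on unrelated machines with random service times. Their machines are always reachable, and their ratios grow with the coefficient of variation.
\item \textbf{Prophet inequalities:} The stationary prophet inequalities of Kessel \textit{et al.}~\cite{Kessel2022} and of Patel and Wajc~\cite{Patel2024} maximize a reward rate under Poisson arrivals. For general dependent sequences no constant prophet inequality holds~\cite{Hill1983}. For cost minimization none holds in general even under independence; see Livanos and Mehta~\cite{Livanos2024}.
\end{itemize}

We use several known techniques. Geometric rounds with a maximum-weight subproblem in each round are due to Blum \textit{et al.}~\cite{Blum1994} and Hall \textit{et al.}~\cite{Hall1997}. That constant-fraction progress suffices for a min-sum objective is familiar from min-sum set cover~\cite{Feige2004} and its stochastic extensions~\cite{Im2016}. Filling knapsacks one after another is analyzed in~\cite{Chekuri2005}. Our random grid is a form of classify-and-randomly-select~\cite{Awerbuch1994}, and speed augmentation was introduced in~\cite{Kalyanasundaram2000}. Our lower bound on the speed uses rapidly growing values of rapidly falling probability, as in the dependent prophet problem~\cite{Hill1983}.

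We add two ingredients. The first compares each round with a copy of the optimum that is restarted at the beginning of that round. The second bounds the amount of work that an adaptive policy can safely leave with a crowd worker.

\subsection{Our Contributions}
All upper bounds below assume stationary contacts and a task sequence that is fixed independently of them. Tasks may arrive online. All ratios compare expected costs.

\begin{itemize}
\item \textbf{A tight trade-off for arbitrary stationary contacts (Theorems~\ref{thm:main} and~\ref{thm:lower}).} Suppose that the conditional expected return time of the crowd worker being met is available at each contact. We give a randomized algorithm that, with speed $1+\epsilon$, is $O(\frac1\epsilon\log\frac2\epsilon)$-competitive against the optimal adaptive policy. That policy knows the contact law and all tasks, and may reorder and preempt tasks on a crowd worker. No independence or mixing is assumed. We prove a matching lower bound for all algorithms that observe only the contacts and these expected return times. The lower bound uses an unbounded population, and side information that the algorithm sees only through the expected return times.

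\item \textbf{A constant ratio for arbitrary inter-contact distributions (Theorem~\ref{thm:renewal}).} For independent stationary renewal processes with known distributions of finite mean, a deterministic refilling version of LRF is 72-competitive against the optimal adaptive policy without extra speed. The ratio is 24 against policies whose crowd workers process tasks in the order received.

\item \textbf{A constant ratio against the omniscient scheduler (Theorem~\ref{thm:LCS}).} If a crowd worker can report its last contact before a given deadline, a deterministic algorithm is $(8+\epsilon)$-competitive against a scheduler that knows all contacts. It needs neither extra speed nor knowledge of the contact law.

\item \textbf{Limits of the existing approach (Section~\ref{sec:limits}).} Already for identical crowd workers with renewal contacts, fixed assignments can lose a factor of $\Omega(m)$, and single-batch policies such as CosMOS a factor of $\Omega(\sqrt m)$. We also show that information about future contacts is needed to compete with the omniscient scheduler, and that stationarity cannot be dropped from Theorems~\ref{thm:LCS} and~\ref{thm:main}.
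\end{itemize}

Table~\ref{tab:comparison} sets these results beside the closest earlier ones. The benchmarks differ, and we do not improve the ratio 1.45 within the EMT model.

\begin{table}[t]
\caption{Guarantees for the Total Weighted Completion Time}
\label{tab:comparison}
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|P{0.85in}|P{0.6in}|P{1.1in}|P{0.95in}|P{0.85in}|P{1.0in}|}
\hline
 & Workers & Contacts & Algorithm uses & Benchmark & Ratio\\ \hline
Chen~\cite{Chen2025} & Identical & Replaced by means & Means & EMT optimum & $1.5+\epsilon$\\ \hline
Chen~\cite{Chen2026} & Unrelated & Replaced by means & Means & EMT optimum & $1.45$\\ \hline
Theorem~\ref{thm:LCS} & Unrelated & Any stationary process & Reported last contacts & Omniscient scheduler & $8+\epsilon$\\ \hline
Theorem~\ref{thm:renewal} & Unrelated & Independent stationary renewal & Inter-contact distributions & Optimal policy & $72$\\ \hline
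Theorem~\ref{thm:main} & Unrelated & Any stationary process & Expected return times & Optimal policy & $O(\frac1\epsilon\log\frac2\epsilon)$ at speed $1+\epsilon$\\ \hline
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:limits} gives the negative results that shape it. Section~\ref{sec:rounds} develops the round-based framework and applies it to reported contacts. Section~\ref{sec:renewal} treats renewal contacts, and Section~\ref{sec:general} treats arbitrary stationary contacts. Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:prelim}
Let $\mathcal M$ be the set of crowd workers, and write $m=|\mathcal M|$ when it is finite. Except in Section~\ref{sec:renewal}, $\mathcal M$ may be infinite, so that crowd workers can join and leave. A \emph{contact} is a pair $(i,t)\in\mathcal M\times\mathbb R$. The set of contacts is random, and every bounded time interval contains finitely many of them. Simultaneous contacts are handled in a fixed order. Let $N_i(f)$ be the time of the first contact of $i$ at or after time $f$, with $N_i(f)=\infty$ if there is none.

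A filtration $(\mathcal F_t)$ describes the information that exists at time $t$. It contains the contacts up to time $t$ and may contain side information, such as locations or calendars.

\begin{defs}[Stationarity]
The contact process is stationary if the probability space has a group $(\theta_u)_{u\in\mathbb R}$ of measure-preserving maps such that the contacts of $\theta_u\omega$ are those of $\omega$ moved earlier by $u$, and $\mathcal F_{t+u}=\theta_u^{-1}\mathcal F_t$.
\end{defs}

Stationarity says that the moment at which the project starts is not special for the network. It holds for Poisson contacts, for renewal and Markov-modulated contacts in steady state, and for group meetings driven by such processes. It also holds for any finite contact trace that is repeated periodically and entered at a uniformly random time. Under stationarity, a fixed time is almost surely not a contact time.

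There is a set $\mathcal J$ of $n$ tasks. Task $j$ has an arrival time $a_j\ge0$, a weight $w_j>0$ and service times $p_{ij}>0$. These data are fixed and do not depend on the realized contacts. We write $w(S)=\sum_{j\in S}w_j$ and call $w_j/p_{ij}$ the \emph{Smith ratio} of $j$ on $i$. A task is \emph{available} if it has arrived and has not been handed over.

At a contact $(i,t)$, the requester collects the finished results and may hand any available tasks to $i$. It also gives $i$ a timetable to follow until their next contact. A crowd worker processes one task at a time, and the timetable may reorder or preempt its tasks. Each task is handed over only once. If $i$ finishes $j$ at time $f$, then the completion time of $j$ is $C_j=N_i(f)$. The \emph{backlog} of a crowd worker is the total remaining service time of its tasks.

A \emph{policy} knows the contact law and all tasks in advance, and its decisions at time $t$ depend only on $\mathcal F_t$. Its cost is $WCT=E[\sum_jw_jC_j]$. It is \emph{sequential} if each crowd worker processes its tasks in the order received, without preemption or unnecessary idling. Let $WCT_{OPT}$ and $WCT_{SEQ}$ be the infima of the cost over all policies and over sequential policies. Let $WCT_{OMN}$ be the infimum for an \emph{omniscient} scheduler, which knows all contacts at time zero. Then
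\[
WCT_{OMN}\le WCT_{OPT}\le WCT_{SEQ}.
\]
We assume that the benchmark under discussion is finite. Randomization does not lower these infima, so we take benchmark policies to be deterministic.

Our algorithms are sequential and learn of a task only when it arrives. An algorithm has \emph{speed} $s$ if its crowd workers perform $s$ units of service per unit of time. Extra speed does not change the contacts, and benchmarks always have speed~1.

\begin{defs}[Expected Return Time (ERT)]
The ERT function of a contact $(i,t)$ is
\[
G_{i,t}(x)=E[\,N_i(t+x)-t\mid\mathcal F_t\,],\qquad x\ge0 .
\]
Its capacity at tolerance $T$ is $B_{i,t}(T)=\max\{x\ge0:G_{i,t}(x)\le T\}$.
\end{defs}

Thus $G_{i,t}(x)$ is the expected wait for a result that will be ready in $x$ time units. Like $N_i$, the function $G_{i,t}$ can be taken nondecreasing and left-continuous. Moreover, $G_{i,t}(0)=0$ and $G_{i,t}(x)\ge x$. Hence the maximum exists and $B_{i,t}(T)\le T$. For independent Poisson contacts without side information, $G_{i,t}(x)=x+\phi_i$ for $x>0$, which is the feedback rule of the EMT model.

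An algorithm is \emph{ERT-based} if all that it observes of the contact process is the contacts so far and their ERT functions.

\section{Limits of Scheduling with Expected Meeting Times}\label{sec:limits}
The offline algorithms of~\cite{Zhang2025,Chen2025,Chen2026} compute a \emph{fixed assignment}, which does not depend on the realized contacts. CosMOS, with any offline subroutine, is a \emph{single-batch} policy: it hands tasks to each crowd worker at no more than one contact. Both restrictions are costly when contacts come in bursts.

\begin{thm}\label{thm:batch}
For every $m\ge16$ there is an instance with $m$ identical crowd workers, independent stationary renewal contacts and unit tasks on which every fixed assignment costs at least $\frac m{15}WCT_{SEQ}$ and every single-batch policy costs at least $\frac{\sqrt m}{40}WCT_{SEQ}$.
\end{thm}

The next proposition explains our choice of benchmarks and assumptions.

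\begin{prop}\label{prop:necessary}
\begin{enumerate}
\item[(a)] There is an instance with one task, $m$ identical crowd workers, independent Poisson contacts of equal rate and no side information on which every policy, at any speed, costs at least $\frac{\sqrt m}{7}WCT_{OMN}$.
\item[(b)] Without stationarity, no algorithm of constant speed has a bounded ratio to $WCT_{OMN}$ if it sees only the crowd workers that it has met. This holds even if each of them reveals all of its future contacts.
\end{enumerate}
\end{prop}

The online bound stated in~\cite{Chen2026} is a constant when all contact rates are equal. By part~(a), it cannot hold against the realized cost of an omniscient scheduler. Its proof charges that scheduler at least $2\min_i\phi_i$ per task, which is valid for mean delays but not for realized ones. The offline results of~\cite{Chen2026} are not affected. The proofs for this section are in Appendix~\ref{app:limits}.

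\section{Round-Based Task Scheduling}\label{sec:rounds}
All our algorithms divide time in the same way. Given a progress parameter $\gamma\in(0,1]$ and a length parameter $c\ge1$, define for $k\in\mathbb Z$
\begin{equation}\label{eq:rounds}
\lambda=\frac{2}{2-\gamma},\qquad T_k=\lambda^k,\qquad u_k=c\sum_{h<k}T_h=\frac{cT_k}{\lambda-1}\ge T_k .
\end{equation}
\emph{Round} $k$ is the interval $(u_k,u_{k+1}]$, of length $cT_k$. Rounds without contacts require no action. Let $Q_k$ be the set of tasks not handed over by time $u_k$, including those that have not arrived. Let $e_j$ be the end of the round in which $j$ is handed over, with $e_j=\infty$ if this never happens.

\begin{lem}\label{lem:rounds}
Let $H:(0,\infty)\to[0,\infty)$ be nonincreasing, and suppose that for every $k$,
\begin{equation}\label{eq:progress}
E[w(Q_{k+1})]\le(1-\gamma)E[w(Q_k)]+\gamma H(T_k).
\end{equation}
Then $E[\sum_jw_je_j]\le\frac{4c}{\gamma}\int_0^\infty H(T)\,dT$.
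\end{lem}

In deterministic scheduling, one proves~(\ref{eq:progress}) by replaying the first $T_k$ time units of an optimal schedule. Here the contacts used by that schedule have already passed, and the current contacts may depend on them in any way. We therefore restart the benchmark instead.

Given a policy $\pi$, its \emph{copy started at $u$} is the schedule that $\pi$ produces on $\theta_u\omega$, moved later by $u$. The copy exists only in the analysis. It begins with all tasks and with empty crowd workers, uses the actual contacts after time $u$, and hands over task $j$ no earlier than $u+a_j$. Its decisions at time $t$ depend only on $\mathcal F_t$. By stationarity, \emph{the copy, with time measured from $u$, has the same distribution as $\pi$}. In particular, its completion times measured from $u$, denoted $C_j^u$, are distributed as those of $\pi$. The copy may be strongly correlated with the state of the algorithm. This is harmless because~(\ref{eq:progress}) is linear.

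\subsection{Scheduling with Reported Contacts}
The \emph{Last-Contact Scheduling} (LCS) algorithm, Algorithm~\ref{alg:LCS}, is the simplest use of this idea. It asks each crowd worker one question per round and solves one knapsack problem with an $\alpha$-approximation algorithm.

\begin{algorithm}[ht]
\caption{The LCS Algorithm}\label{alg:LCS}
\begin{algorithmic}[1]
\STATE Use the rounds~(\ref{eq:rounds}) with $\gamma=1/(1+\alpha)$ and $c=1$.
\FOR{each contact $(i,t)$ that is the first contact of $i$ in its round}
\STATE Obtain from $i$ the time $d\ge t$ of its last contact in this round.
\STATE Among the sets of available tasks with total service time at most $d-t$ on $i$, find one whose weight is at least $1/\alpha$ of the maximum, and hand it to $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:LCS}
For unrelated crowd workers and every stationary contact process, if the reports are correct, then $WCT_{LCS}\le4(1+\alpha)\,WCT_{OMN}$. With a knapsack approximation scheme, the ratio is $8+\epsilon$ and the time per contact is polynomial in $n$ and $1/\epsilon$.
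\end{thm}

The proofs are in Appendix~\ref{app:rounds}. Whatever the restarted omniscient scheduler completes on a crowd worker within a round also fits into the knapsack of that crowd worker.

\section{Deterministic Algorithm for Renewal Contacts}\label{sec:renewal}
In this section there are no reports and no side information. The contacts of the $m$ crowd workers form independent stationary renewal processes. The inter-contact times of crowd worker $i$ are positive and have an arbitrary known distribution with finite mean $\phi_i$. Let $S_{i,h}$ be the sum of $h$ independent inter-contact times of $i$. By Wald's identity, every contact of $i$ has the ERT function
\begin{equation}\label{eq:g}
g_i(x)=\phi_i\sum_{h\ge0}\Pr[S_{i,h}<x].
\end{equation}

The \emph{Refilling Largest-Ratio-First} (RLRF) algorithm is Algorithm~\ref{alg:RLRF}. At every contact it refills the crowd worker up to the capacity for the current round. The counter $v_i$ ignores work left from earlier rounds. Apart from evaluating the capacities, a contact takes $O(n\log n)$ time.

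\begin{algorithm}[ht]
\caption{The RLRF Algorithm}\label{alg:RLRF}
\begin{algorithmic}[1]
\STATE Use the rounds~(\ref{eq:rounds}) with $\gamma=1/2$ and $c=1$.
\FOR{each round $k$}
\STATE For every $i$, set $B_i^k\leftarrow\max\{x\ge0:g_i(x)\le T_k\}$ and $v_i\leftarrow0$. The counter $v_i$ decreases at unit rate while it is positive.
\FOR{each contact $(i,t)$ in round $k$}
\WHILE{$v_i<B_i^k$ and some available task $j$ has $p_{ij}\le B_i^k$}
\STATE Hand to $i$ such a task $j$ with the largest Smith ratio, and set $v_i\leftarrow v_i+p_{ij}$.
\ENDWHILE
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:renewal}
For unrelated crowd workers with independent stationary renewal contacts and no side information, RLRF at speed~1 satisfies
\[
WCT_{RLRF}\le24\,WCT_{SEQ}\qquad\text{and}\qquad WCT_{RLRF}\le72\,WCT_{OPT}.
\]
\end{thm}

The proof is in Appendix~\ref{app:renewal}. It labels each unit of work of the benchmark by the tolerance that RLRF would need to match it. A renewal identity bounds the expected average label of a task by three times its expected completion time. The subadditivity of $g_i$ controls the backlog carried between rounds.

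\section{Randomized Algorithm for Arbitrary Stationary Contacts}\label{sec:general}
In general, an ERT function need not be subadditive. It may jump to infinity, as it does for a crowd worker who may soon leave for good. The algorithm therefore cannot exceed the capacity even slightly, and a light task accepted now may block a heavy task a moment later.

The \emph{Random Grid Scheduling} (RGS) algorithm, Algorithm~\ref{alg:RGS}, uses only contacts whose capacity lies just below a point of a sparse random grid. Work from a lower grid level is then small enough to be absorbed by the extra speed. For $0<\epsilon\le1$, let
\[
\delta=\frac\epsilon3,\qquad\Lambda=\frac{1+\delta}{\delta},\qquad\rho=\frac{\ln(1+\delta)}{\ln\Lambda}.
\]

\begin{algorithm}[ht]
\caption{The RGS Algorithm}\label{alg:RGS}
\begin{algorithmic}[1]
\STATE Use the rounds~(\ref{eq:rounds}) with $\gamma=\rho/14$ and $c=3$.
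\FOR{each round $k$}
\STATE Draw $\xi_k$ independently and uniformly from $[0,1)$. The grid is $\{\Lambda^{h+\xi_k}:h\in\mathbb Z\}$.
\FOR{each contact $(i,t)$ with $u_k<t\le u_k+T_k$}
\STATE Set $B\leftarrow B_{i,t}(2T_k)$. The contact is \emph{active with level $L$} if a grid point $L$ lies in $[B,(1+\delta)B]$.
\IF{the contact is active with level $L$ and the backlog of $i$ is at most $\delta L$}
\STATE Sort the available tasks with $p_{ij}\le L$ by nonincreasing Smith ratio.
\STATE Take the longest prefix of total service time at most $L$, or the next task alone if it is heavier, and hand this set to $i$.\label{line:load}
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

RGS is ERT-based. Each contact takes one capacity evaluation and $O(n\log n)$ further time. The following theorem is our main result.

\begin{thm}\label{thm:main}
Let $0<\epsilon\le1$. For unrelated crowd workers and every stationary contact process, RGS with exact capacities and speed $1+\epsilon$ satisfies
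\[
\frac{WCT_{RGS}}{WCT_{OPT}}\le336\,\frac{\ln(1+3/\epsilon)}{\ln(1+\epsilon/3)}=O\!\left(\frac1\epsilon\log\frac2\epsilon\right).
\]
\end{thm}

The proof is in Appendix~\ref{app:general}. The conditional expected completion time of a task under the restarted benchmark is a martingale. If it starts below $T/2$, it stays below $T$ with probability at least one half. At any contact, the remaining work of such tasks on the crowd worker is at most twice the capacity, however the benchmark later reorders them. This lets us charge them to the sets chosen in line~\ref{line:load}.

The extra speed is unnecessary if the ERT functions grow moderately.

\begin{cor}\label{cor:doubling}
Suppose that a stationary contact process satisfies $G_{i,t}(2x)\le\kappa\,G_{i,t}(x)$ for all contacts and all $x$, where $\kappa\ge1$ is known. Then a randomized ERT-based algorithm of speed~1 has cost $O(\kappa)\,WCT_{OPT}$.
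\end{cor}

\subsection{A Matching Lower Bound}
The dependence on $\epsilon$ in Theorem~\ref{thm:main}, including the logarithm, is the best possible for ERT-based algorithms.

\begin{thm}\label{thm:lower}
For every $0<\epsilon\le1/5$ there is a stationary contact process, with side information and an infinite population of identical crowd workers, and a set of tasks arriving at time zero, with the following property. Every randomized ERT-based algorithm of speed at most $1+\epsilon$ costs at least
\[
\frac{1}{144\,\epsilon}\ln\frac1{2\epsilon}\cdot WCT_{OPT},
\]
even if it knows the contact law. In particular, no ERT-based algorithm of speed~1 has a bounded ratio over all stationary contact processes.
\end{thm}

In the construction, given in Appendix~\ref{app:general}, a crowd worker offers slowly growing time windows in quick succession and may stop after any offer. A task that fills one window leaves no room for a task that fills a later one.

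\section{Concluding Remarks}\label{sec:conclusion}
This paper analyzed the scheduling of unrelated crowd workers on the realized contacts rather than on their means. Under stationarity, each round of an online algorithm can be compared with a restarted optimum, so the dependence among contacts never has to be analyzed. This gives constant ratios for renewal contacts and for reported contacts, and the optimal order of the speed--ratio trade-off for ERT-based algorithms in general.

Several questions remain. We have not optimized the constants or evaluated the algorithms on traces. RGS takes the capacities as input, and estimating them is a separate problem. Theorem~\ref{thm:lower} does not exclude an efficient algorithm of speed~1 that uses more than the ERT functions. A lost task has infinite cost in our model, so crowd workers who leave for good are useful only when their departure can be anticipated. Finally, it is open whether similar guarantees hold for the weighted flow time $\sum_jw_j(C_j-a_j)$, where different tasks call for different restart times.

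\clearpage
\appendix

\section{Proofs for Section~\ref{sec:limits}}\label{app:limits}
\begin{proof}[Proof of Theorem~\ref{thm:batch}]
There are $m$ tasks with $a_j=0$ and $w_j=p_{ij}=1$, and there is no side information. An inter-contact time $X$ equals $m^2$ with probability $1/m$ and equals $1$ otherwise. Its mean satisfies $m\le\phi\le m+1$. The first contact $\tau_i$ of $i$ after time zero has density $\Pr[X>y]/\phi$. Hence $\tau_i\le m^2$ and
\begin{equation}\label{eq:first}
\frac{y}{m(m+1)}\le\Pr[\tau_i\le y]\le\frac{1+y/m}{m}\qquad(0\le y\le m^2).
\end{equation}

\textit{A good sequential policy.} Hand over one task at each of the first $m$ contacts, and let $\zeta$ be the time of the last of these contacts. Then $\zeta\le m^2$. Independently of $\tau_i$, the next $m-1$ inter-contact times of $i$ all equal $1$ with probability $(1-1/m)^{m-1}\ge1/e$. By~(\ref{eq:first}) and the independence of the crowd workers,
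\[
\Pr[\zeta>y+m]\le\exp\Big(-\frac{y}{e(m+1)}\Big)\qquad(y\ge0).
\]
Thus $E[\zeta]\le m+e(m+1)$. Each task returns at the next contact of its crowd worker, so $E[C_j]\le E[\zeta]+\phi\le5m$ for $m\ge16$. Therefore $WCT_{SEQ}\le5m^2$.

\textit{Fixed assignments.} Each task waits for the first contact of its own crowd worker. Since $E[\tau_i]=E[X^2]/(2\phi)\ge m^2/3$, the cost is at least $m^3/3$.

\textit{Single-batch policies.} By~(\ref{eq:g}), for integers $h\le m$ we have $g(h)=\phi\sum_{l=0}^{h-1}(1-1/m)^l\ge mh/e$. The $h$-th task to finish in a batch handed to $i$ at time $t$ returns no earlier than $N_i(t+h)$. Give this position of the batch the value $t+g(h)$. There are $m$ positions in all, and the cost is at least the expected sum of their values.

Let $y=m^{3/2}/4$, so that $m\le y\le m^2$. By~(\ref{eq:first}), the expected number of crowd workers met by time $y$ is at most $2y/m$. Each has at most $ey/m$ positions of value at most $y$. The expected number of such positions is therefore at most $2ey^2/m^2<m/2$. The cost is at least $ym/2=m^{5/2}/8$.
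\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
(a) Let all rates be $1$. The task has weight $1$ and service time $1/m$, and it arrives at time zero. Every policy waits one time unit in expectation after the task is finished. The omniscient cost is $1/m$ plus the expected minimum of $m$ independent sums of two independent unit exponentials. For $y\ge0$ we have $\ln(1+y)-y\le-y^2/(2+2y)\le-\min\{y,y^2\}/4$. Hence
\[
WCT_{OMN}=\frac1m+\int_0^\infty(1+y)^me^{-my}\,dy\le\frac5m+\sqrt{\frac\pi m}\le\frac7{\sqrt m}.
\]

(b) Let $s\ge1$ be the speed. Take $n\ge2s$ tasks of unit weight at time zero and crowd workers $0,1,\dots,n$. Set $p_{0j}=1$. For $i\ge1$, set $p_{ii}=2s$ and $p_{ij}=1/n$ for $j\ne i$. Crowd worker $0$ is met at times $1$ and $2$. A uniformly random crowd worker $i^*\ge1$ is met at times $3$ and $4$. Apart from this, everybody is met at all integer times from a large time $M$ on.

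The omniscient scheduler gives task $i^*$ to crowd worker $0$ and all other tasks to $i^*$, at cost at most $4n$. An algorithm finishes at most $s$ tasks on crowd worker $0$ by time $2$, and it chooses them without knowing $i^*$. With probability at least $1/2$, task $i^*$ is not among them. It then cannot return before time $M$. The cost is at least $M/2$, and $M$ is arbitrary.
\end{proof}

If $\mathcal F_t$ contains all contacts, then $WCT_{OPT}=WCT_{OMN}$, and an ERT function reveals exactly the future contacts of the crowd worker being met. Part~(b) therefore applies to the setting of Theorem~\ref{thm:main} as well.

\section{Proofs for Section~\ref{sec:rounds}}\label{app:rounds}
\begin{proof}[Proof of Lemma~\ref{lem:rounds}]
A task handed over in round $k$ belongs to $Q_h$ exactly when $h\le k$. Hence
\[
\sum_jw_je_j=c\sum_kT_k\,w(Q_k).
\]
Since $w(Q_k)\le w(\mathcal J)$ for all $k$, iterating~(\ref{eq:progress}) backward gives
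\[
E[w(Q_k)]\le\sum_{h\ge1}\gamma(1-\gamma)^{h-1}H(T_{k-h}).
\]
Multiply by $T_k=\lambda^hT_{k-h}$ and sum over $k$. All terms are nonnegative and $\lambda(1-\gamma)<1$, so
\[
\sum_kT_kE[w(Q_k)]\le\frac{\gamma\lambda}{1-\lambda(1-\gamma)}\sum_kT_kH(T_k)=2\sum_kT_kH(T_k).
\]
Finally, $T_k-T_{k-1}=\gamma T_k/2$ and $H$ is nonincreasing. Thus $\sum_kT_kH(T_k)\le\frac2\gamma\int_0^\infty H(T)\,dT$.
\end{proof}

In the remaining upper-bound proofs, once a round $k$ is fixed, we write $u=u_k$ and $T=T_k$. We let $A=w(Q_k)-w(Q_{k+1})$ be the weight handed over in the round. We use the following observation repeatedly.
\begin{quote}
$(*)$ If the copy started at $u$ hands over a task $j\in Q_{k+1}$ by time $u+T$, then $a_j\le T\le u$. Hence $j$ is available to the algorithm throughout round $k$.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:LCS}]
By induction over the rounds that contain contacts, every crowd worker is empty at the start of a round, and every task returns within the round in which it is handed over. Thus $C_j\le e_j$ under LCS.

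Let $\pi$ be an omniscient policy of finite cost $WCT_\pi$, with completion times $C_j^0$. Let $H(T)=\sum_jw_j\Pr[C_j^0>T]$, so that $\int_0^\infty H=WCT_\pi$.

Fix a round. Let $S_i$ be the set of tasks $j\in Q_{k+1}$ that the copy of $\pi$ started at $u$ gives to $i$ and for which $C^u_j\le T$. The copy processes them between the first and the last contact of $i$ in the round. By $(*)$, $S_i$ is feasible for the knapsack problem that LCS solves for $i$. Summing over the crowd workers gives
\[
\alpha A\ge\sum_iw(S_i)\ge w(Q_{k+1})-\sum_jw_j\mathbf 1[C_j^u>T].
\]
By stationarity, the last sum has expectation $H(T)$. Rearranging gives~(\ref{eq:progress}) with $\gamma=1/(1+\alpha)$. Lemma~\ref{lem:rounds} yields $WCT_{LCS}\le4(1+\alpha)WCT_\pi$, and we take the infimum over $\pi$. The last claim follows from the fully polynomial knapsack approximation scheme~\cite{Ibarra1975} with $\alpha=1+\epsilon/4$.
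\end{proof}

\section{Proof of Theorem~\ref{thm:renewal}}\label{app:renewal}
We first record three standard facts about renewal processes.

\begin{lem}\label{lem:g}
Let $X$ be an inter-contact time with mean $\phi$, and let $g$ be its ERT function~(\ref{eq:g}). For all $x,y,p\ge0$:
\begin{enumerate}
\item[(i)] $g(x+y)\le g(x)+g(y)$;
\item[(ii)] $g(y)\Pr[X>y]\le\phi$;
\item[(iii)] $\int_0^pg(p-y)\Pr[X>y]\,dy=\phi p$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Wait for the first contact at or after $x$, and then for the first contact at least $y$ later. This takes $g(x)+g(y)$ in expectation and ends with a contact at or after $x+y$.

(ii) The expected number of inter-contact times needed to reach $y$ is $g(y)/\phi$. One inter-contact time exceeding $y$ suffices, so this number is at most $1/\Pr[X>y]$.

(iii) Let $S_h$ be the $h$-th renewal time. By~(\ref{eq:g}), the integral equals
\[
\phi\sum_{h\ge0}\int_0^p\Pr[S_h+y<p,\ S_h+y<S_{h+1}]\,dy .
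\]
The $h$-th integral is the expected length of $[S_h,S_{h+1})\cap[0,p)$. These lengths sum to $p$.
\end{proof}

Fix a policy $\pi$ of finite cost. Suppose that crowd worker $i$ works on task $j$ at time $f$, and let $t$ be the last contact of $i$ at or before $f$. Give this instant of work the \emph{label}
\[
\max\big\{\,t,\ g_i(\max\{f-t,\,p_{ij}\})\,\big\}.
\]
Let $\bar\ell_j$ be the average label over the $p_{ij}$ units of work of task $j$. Let $z_j(T)$ be the fraction of this work whose label exceeds $T$. Then $\int_0^\infty z_j(T)\,dT=\bar\ell_j$.

\begin{lem}\label{lem:label}
Under $\pi$ we have $E[\bar\ell_j]\le3E[C_j]$. If $\pi$ is sequential, then $E[\bar\ell_j]\le E[C_j]$.
\end{lem}
\begin{proof}
Suppose first that $\pi$ is sequential. Let $j$ be handed to $i$ at time $\tau$, and let $x$ be the backlog up to and including $j$. Then $E[C_j\mid\mathcal F_\tau]=\tau+g_i(x)$. Every instant of work on $j$ satisfies $\tau\le t\le f\le\tau+x$, and $p_{ij}\le x\le g_i(x)$. So every label of $j$ is at most $\tau+g_i(x)$.

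Now let $\pi$ be arbitrary. The first term of each label is at most $C_j$. For the second term, consider a contact $(i,t)$ after which $i$ holds the unfinished task $j$, and write $p=p_{ij}$. The timetable specifies a set $D$ of offsets from $t$ at which $i$ will work on $j$ unless another contact occurs first. This set is $\mathcal F_t$-measurable and has measure at most $p$. The next inter-contact time $X$ is independent of $\mathcal F_t$.

By Lemma~\ref{lem:g}(i), $g_i(\max\{y,p\})\le g_i(y)+g_i((p-y)^+)$. Given $\mathcal F_t$, the expected contribution of this inter-contact interval to the average of the second term is therefore
\[
\frac1p\int_Dg_i(\max\{y,p\})\Pr[X>y]\,dy\le\frac{\phi_i|D|+\phi_ip}{p}\le2\phi_i=2E[X\mid\mathcal F_t],
\]
by parts (ii) and (iii). The inter-contact intervals considered are disjoint and lie in $[0,C_j]$. Summing over them shows that the average of the second term has expectation at most $2E[C_j]$.
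\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renewal}]
Let $H(T)=E[\sum_jw_jz_j(T)]$, so that $\int_0^\infty H=\sum_jw_jE[\bar\ell_j]$.

\textit{Step 1 (progress in a round).} Fix round $k$ and consider the copy of $\pi$ started at $u$. Label its work with time measured from $u$, and let $z_j^u(T)$ be the resulting fractions. Let
\[
Z_i=\bigcup\big\{[t,t+B_i^k]:(i,t)\text{ is a contact in round }k\big\}.
\]
All work of the copy on $i$ with label at most $T$ is done during $Z_i$. It belongs to tasks with $p_{ij}\le B_i^k$ that were handed over by time $u+T$.

Suppose that some of this work belongs to tasks in $Q_{k+1}$, and let $\sigma_i$ be the largest Smith ratio on $i$ among those tasks. By $(*)$, a task with ratio $\sigma_i$ and $p_{ij}\le B_i^k$ stays available throughout the round. This has two consequences. First, every task that RLRF hands to $i$ in the round has Smith ratio at least $\sigma_i$. Second, $v_i\ge B_i^k$ after every contact of $i$ in the round.

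Let the counter run down after the round instead of resetting it. It is then positive almost everywhere on $Z_i$, so the total service time handed to $i$ in the round is at least $|Z_i|$. The weight handed to $i$ is therefore at least $\sigma_i|Z_i|$. On the other hand, the tasks of $Q_{k+1}$ that the copy gives to $i$ contribute at most $\sigma_i|Z_i|$ to $\sum_jw_j(1-z_j^u(T))$. Summing over the crowd workers gives
\[
A\ge\sum_{j\in Q_{k+1}}w_j\big(1-z_j^u(T)\big)\ge w(Q_{k+1})-\sum_jw_jz_j^u(T).
\]
By stationarity, this implies~(\ref{eq:progress}) with $\gamma=1/2$. Lemma~\ref{lem:rounds} gives
\begin{equation}\label{eq:handover}
E\Big[\sum_jw_je_j\Big]\le8\sum_jw_jE[\bar\ell_j].
\end{equation}

\textit{Step 2 (return times).} Within a round, the true backlog of $i$ and the counter $v_i$ receive the same increments. Their difference is nonnegative and does not increase. Also $v_i\le2B_i^k$ throughout round $k$. Only finitely many rounds $h\le k$ have $B_i^h>0$, since $g_i(x)\ge\phi_i$ for $x>0$. By induction, the backlog in round $k$ is at most $2\sum_{h\le k}B_i^h$.

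If RLRF hands $j$ to $i$ at time $t$ in round $k$, then subadditivity gives
\[
E[C_j\mid\mathcal F_t]\le t+2\sum_{h\le k}g_i(B_i^h)\le t+2\sum_{h\le k}T_h\le3u_{k+1}=3e_j .
\]
With~(\ref{eq:handover}), this yields $WCT_{RLRF}\le24\sum_jw_jE[\bar\ell_j]$. Both bounds follow from Lemma~\ref{lem:label}.
\end{proof}

\section{Proofs for Section~\ref{sec:general}}\label{app:general}
\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:doubling}}
Fix a policy $\pi$ of finite cost and a round $k$, and consider the copy of $\pi$ started at $u$. For $t=u$ and for every contact time $t>u$, let
\[
Y_j(t)=E[C_j^u\mid\mathcal F_t].
\]
Call task $j$ \emph{safe} if $Y_j(t)\le T$ at all these times. Safety depends only on $\omega$ and not on the random choices of RGS.

\begin{lem}\label{lem:safe}
The following statements hold almost surely.
\begin{enumerate}
\item[(i)] If $Y_j(u)\le T/2$, then $\Pr[j\text{ is safe}\mid\mathcal F_u]\ge1/2$.
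\item[(ii)] The copy hands over each safe task $j$ at a contact $(i,t)$ with $u<t\le u+T$ and $p_{ij}\le B_{i,t}(2T)$.
\item[(iii)] Just after any contact $(i,t)$ with $t>u$, the safe tasks held by $i$ in the copy have total remaining service time at most $2B_{i,t}(2T)$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The successive contact times are stopping times, so $Y_j$ is a nonnegative martingale along them. Doob's maximal inequality gives $\Pr[\sup_tY_j(t)>T\mid\mathcal F_u]\le Y_j(u)/T$.

(ii) If $j$ is handed over at $(i,t)$, then $u+C_j^u\ge N_i(t+p_{ij})$. Taking conditional expectations gives $Y_j(t)\ge(t-u)+G_{i,t}(p_{ij})$. For a safe task, both terms are at most $T$.

(iii) Let $S$ be the set of unfinished tasks held by $i$ just after the contact that satisfy $Y_j(t)\le T$. It contains all the safe ones. Let $q_j$ be their remaining service times, and let $x=\sum_{j\in S}q_j$. These quantities are $\mathcal F_t$-measurable, and we may assume that $x>0$.

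Whatever the copy does later, the tasks of $S$ that finish before time $t+x/2$ have $\sum q_j\le x/2$. The other tasks of $S$ return no earlier than $N_i(t+x/2)$. Therefore
\[
\sum_{j\in S}q_j\,(u+C_j^u-t)\ge\frac x2\,\big(N_i(t+x/2)-t\big).
\]
Given $\mathcal F_t$, the left side has expectation at most $xT$. Hence $G_{i,t}(x/2)\le2T$, and so $x\le2B_{i,t}(2T)$.
\end{proof}

Let $\mathcal S$ be the set of safe tasks that the copy hands over at active contacts.

\begin{lem}\label{lem:charge}
Every task that RGS hands over in round $k$ is finished by time $u_{k+1}$. Given the information at its hand-over, its expected completion time is at most $u_{k+1}$. Moreover, $6A\ge w(Q_{k+1}\cap\mathcal S)$ almost surely.
\end{lem}
\begin{proof}
Call a contact \emph{loading} if line~\ref{line:load} is executed, even with an empty set. After a loading contact $(i,t)$ with level $L$ and capacity $B$, the backlog is at most
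\[
(1+\delta)L\le(1+\delta)^2B\le(1+\epsilon)B .
\]
This work is finished by time $t+B\le u+3T=u_{k+1}$. Later hand-overs do not delay it, because RGS is sequential. The grids are independent of the contact process. Given $\mathcal F_t$ and the grids, the results therefore return at expected time at most $t+G_{i,t}(B)\le t+2T\le u_{k+1}$. This proves the first two claims. In particular, all backlogs are zero at the start of every round.

Now let $j\in Q_{k+1}\cap\mathcal S$, and suppose that the copy hands it over at the active contact $(i,t)$ of level $L$. Charge $j$ to the last loading contact $(i,t')$ of the round with $t'\le t$. Such a contact exists: if $(i,t)$ is not loading, then the backlog of $i$ is positive. Let $L'$ be the level of $(i,t')$. We claim that
\begin{equation}\label{eq:anchor}
L\le L'\qquad\text{and}\qquad t-t'\le L'.
\end{equation}
This is clear if $t'=t$. Otherwise the backlog at time $t$ exceeds $\delta L$, and no work has been added since $t'$. Thus
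\[
\delta L<(1+\delta)L'-(1+\epsilon)(t-t').
\]
It follows that $t-t'\le L'$ and $L<\Lambda L'$. Since $L$ and $L'$ lie on the same grid, $L\le L'$.

Fix a loading contact $(i,t')$ and suppose that the set $S$ of tasks charged to it is nonempty. By Lemma~\ref{lem:safe}(ii) and~(\ref{eq:anchor}), each of them has $p_{ij}\le L'$. By $(*)$, each is available at time $t'$.

Let $t''$ be the last time at which the copy hands over a task of $S$. The copy does no work on $S$ before $t'$, so by time $t''$ it has done at most $t''-t'\le L'$. By Lemma~\ref{lem:safe}(iii) and~(\ref{eq:anchor}), the remaining work is at most $2B_{i,t''}(2T)\le2L'$. Hence $\sum_{j\in S}p_{ij}\le3L'$.

One third of every task of $S$ is thus a fractional solution of the knapsack problem at $(i,t')$. The prefix and the next task in line~\ref{line:load} together weigh at least the fractional optimum. The set handed over therefore weighs at least $w(S)/6$. Summing over the loading contacts proves the last claim.
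\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_j^0$ be the completion times under $\pi$, and define
\[
H(T)=\sum_jw_j\Pr\big[E[C_j^0\mid\mathcal F_0]>T/2\big].
\]
Then $\int_0^\infty H=2\,WCT_\pi$.

Fix a round. Since $w(Q_k\cap\mathcal S)\le w(Q_{k+1}\cap\mathcal S)+A$, Lemma~\ref{lem:charge} gives $7A\ge w(Q_k\cap\mathcal S)$. The offset $\xi_k$ is independent of $\omega$ and of the earlier offsets, and a contact of positive capacity is active with probability exactly $\rho$. By Lemma~\ref{lem:safe}(ii),
\[
E[w(Q_k\cap\mathcal S)]=\rho\sum_jw_j\Pr[j\in Q_k,\ j\text{ is safe}].
\]
The set $Q_k$ is determined by $\mathcal F_u$ and the earlier offsets, which are independent of $\omega$. Lemma~\ref{lem:safe}(i) therefore gives
\[
\Pr[j\in Q_k,\ j\text{ is safe}]\ge\tfrac12\Pr[j\in Q_k,\ Y_j(u)\le T/2]\ge\tfrac12\big(\Pr[j\in Q_k]-\Pr[Y_j(u)>T/2]\big).
\]
By stationarity, $Y_j(u)$ has the distribution of $E[C_j^0\mid\mathcal F_0]$. Combining these bounds,
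\[
E[A]\ge\frac{\rho}{14}\big(E[w(Q_k)]-H(T)\big),
\]
which is~(\ref{eq:progress}) with $\gamma=\rho/14$. Lemmas~\ref{lem:charge} and~\ref{lem:rounds}, with $c=3$, now give
\[
WCT_{RGS}\le E\Big[\sum_jw_je_j\Big]\le\frac{12}{\gamma}\cdot2\,WCT_\pi=\frac{336}{\rho}\,WCT_\pi .
\]
Taking the infimum over $\pi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:doubling}]
Run RGS at speed~1 with $\delta=1/3$, $c=1+4\kappa$ and $\gamma=\rho/18$. After a loading contact at time $t$, the backlog is at most $(1+\delta)^2B\le2B\le4T$. It is finished by time $u+5T\le u_{k+1}$, and it returns at expected time at most $t+2\kappa T\le u_{k+1}$.

In~(\ref{eq:anchor}), the second bound becomes $t-t'\le4L'/3$. The tasks charged to one contact then have total service time at most $4L'$. The constants $6$, $7$ and $14$ become $8$, $9$ and $18$, and the rest of the proof is unchanged. The ratio is $8c/\gamma=O(\kappa)$.
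\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\textit{Step 1 (the instance).} Let $p_k=(1+3\epsilon)^{k-1}$, and let $K$ be the largest index with $p_K\le1/(2\epsilon)$. Then $K\ge2$ and $K\ge\frac1{3\epsilon}\ln\frac1{2\epsilon}$. Put
\[
b=\lceil K/\epsilon\rceil,\qquad M=b^{2(K-1)},\qquad d_k=p_k+\epsilon .
\]
For $k=1,\dots,K$, class $k$ consists of $M/b^{2(k-1)}$ tasks with service time $p_k$ and weight $b^{2(k-1)}$. The total weight is $W=KM$.

New crowd workers enter at the points of a Poisson process of rate $1$ on $\mathbb R$. They are named by independent uniform labels in $[0,1]$. Each has its own independent variables $U,V\in\{1,\dots,K\}$ with
\[
\Pr[U\ge k]=\Pr[V\ge k]=b^{-(k-1)},
\]
and an independent fair coin. Let $Z=\min\{U,V\}$. A crowd worker that enters at time $v$ has \emph{early} contacts at the times $v+k\epsilon/K$ for $k=1,\dots,V$. It then has one \emph{final} contact, at time $v+d_Z$ or $v+2d_K-d_Z$ according to the coin, and never returns. The information $\mathcal F_t$ consists of the contacts up to time $t$ and the value $U$ of each crowd worker met so far. This process is stationary.

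\textit{Step 2 (a good policy).} At the $U$-th early contact of a crowd worker, if there is one, hand over a task of class $U$ if any remains. In this case $Z=U$. The task is finished by time $v+d_U$ and returns by time $v+2d_K$.

Crowd workers with $U=k\le V$ enter at rate at least $b^{-2(k-1)}/2$. The expected time until enough of them have entered for class $k$ is at most $2M$. Since $2d_K\le b\le M$, we obtain $WCT_{OPT}\le3MW$.

\textit{Step 3 (what the ERT reveals).} Consider the $k$-th early contact $(i,t)$ of a crowd worker, and let $z=\min\{U,k\}$. With positive conditional probability, $V=k$ and the final contact is at time $v+d_z$. Hence $E[N_i(f)\mid\mathcal F_t]=\infty$ for $f>v+d_z$.

For $t\le f\le v+d_z$, the time $N_i(f)$ is either an early contact or the final contact, and which one it is depends only on $V$. The final contact has mean $v+d_K$ for all values of $U$ and $V$. The ERT function therefore depends on $U$ only through $z$.

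\textit{Step 4 (the weight given to one crowd worker).} Consider an ERT-based algorithm of finite expected cost, and single out one crowd worker. Fix the random bits of the algorithm, all entry times and labels, and the variables of all other crowd workers. For almost every such choice, the cost is finite for each of the finitely many outcomes of $U$, $V$ and the coin. In particular, nothing is handed over at the final contact.

By Step~3, if $V\ge k$, then the run up to the $k$-th early contact depends only on $z=\min\{U,k\}$. It agrees with a run in which the final contact is at time $v+d_z$. The total service time handed to the crowd worker up to and including its $k$-th contact is thus at most
\[
(1+\epsilon)(p_z+\epsilon)<\min\{(1+3\epsilon)p_z,\ p_z+1\}.
\]
Here we used $1\le p_z\le1/(2\epsilon)$ and $\epsilon\le1/5$. Consequently, a task of class $h$ can be handed over at the $k$-th contact only if $h\le\min\{U,k\}$. The crowd worker also receives at most $p_K+1\le1/\epsilon$ tasks in all. Call such a hand-over \emph{prompt} if $h=k$ and \emph{late} if $h<k$.

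A late hand-over of class $h$ requires $U\ge h$ and $V\ge h+1$. The expected weight of late hand-overs is at most
\[
\sum_{h<K}\frac1\epsilon\,b^{2(h-1)}\,b^{-(h-1)}\,b^{-h}\le\frac{K}{\epsilon b}\le1 .
\]

All service times are at least $1$, so a prompt task must be the only task received so far. Each run therefore has at most one prompt hand-over to this crowd worker. A prompt hand-over at contact $k$ requires $U,V\ge k$, and then the run agrees up to that contact with the run for $U=V=K$. Only one value of $k$ is thus possible. The expected weight of prompt hand-overs is at most $\Pr[U\ge k,V\ge k]\,b^{2(k-1)}=1$.

\textit{Step 5 (the ratio).} Given the entry times, each crowd worker receives expected weight at most $2$. Tasks handed over by time $t$ go to crowd workers that entered in $[-1,t]$, so their expected weight is at most $2(t+1)$. The cost of the algorithm is at least
\[
\int_0^\infty\big(W-2(t+1)\big)^+dt=\frac{(W-2)^2}{4}\ge\frac{W^2}{16}.
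\]
By Step~2, the ratio is at least $W/(48M)=K/48\ge\frac1{144\epsilon}\ln\frac1{2\epsilon}$. Letting $\epsilon\to0$ gives the claim for speed~1.
\end{proof}

\end{document}
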